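# How Small Can a Candidate Tree Be? Tight Bounds on Discretization in Timed Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

In timed decision making, an agent pays for waiting while information about several candidates arrives, and each candidate is described by a tree. We ask how far one candidate can be discretized or compressed before its rivals are known. The replacement must preserve the optimal expected gain within $\varepsilon$ against all rivals that are independent of it. Utilities and total waiting cost lie in $[0,1]$. For horizons up to $h\ge 6$ and sufficiently small $\varepsilon$, we prove that the worst-case number of states is

$$(1/\varepsilon)^{\Theta(\min\{h,\,1/\varepsilon\})}.$$

A sampled tree attains this size, even when the original variables are continuous. The matching lower bound holds for every finite Markov model, including models that merge branches or bear no resemblance to the original. It needs only one rival at a time and a linear cost. Thus, over unrestricted horizons, the best worst-case error with $M$ states is $\Theta(\log\log M/\log M)$.

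## 1. Introduction

An agent that has to pick one of several alternatives can often learn more about them by postponing its choice, at a price. Kalech and Reches (2015) formalized this situation as the Timed Decision Making (TDM) problem. They describe each alternative by a *candidate tree* of dated random events, and give an exact algorithm and two approximation algorithms. For $m$ trees of size $M$, the exact algorithm takes time $O(M^m)$ and the approximations take time polynomial in $m$ and $M$.

All three algorithms depend on $M$, which may be exponential in the horizon and is infinite if the events are continuous. Kalech and Reches leave continuous events to future work, observing that discretization sacrifices optimality. This raises the question of how small a tree can be for a given loss of accuracy.

For example, an analyst prepares a description of one stock. Her clients will compare it with other stocks that she does not know. She may round prices, drop minor announcements, merge similar situations, or invent an entirely artificial process. Her only obligation is that every client who uses the description obtains nearly the right optimal expected gain.

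This freedom is the obstacle to a lower bound. The artificial process may reveal information too early or too late, and its states need not correspond to real events. We show that the optimal gains alone force it to release new information at the right times, and to remember that information.

With utilities and total cost in $[0,1]$, our contributions are:

1. We show that every candidate has a replacement tree with $(1/\varepsilon)^{O(\min\{h,1/\varepsilon\})}$ nodes that is accurate against all independent rivals simultaneously (Theorem 1).
2. For small $\varepsilon$ and $h\ge6$, we construct a candidate for which every accurate finite Markov model needs $(1/\varepsilon)^{\Omega(\min\{h,1/\varepsilon\})}$ states (Theorems 2 and 3). This is the main result.
3. We extend the lower bound to randomized constructions. We also show that, for a suitable rival and first-step cost, a smaller model makes the wrong first decision (Corollaries 1 and 2).

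Section 2 defines the problem. Section 3 gives the upper bound and Section 4 the lower bound. Section 5 combines them, Section 6 reviews earlier work, and Section 7 concludes.

## 2. Model Description

Time runs over $\{0,\dots,h\}$. The cost $\mathcal{CST}$ is nondecreasing, with $\mathcal{CST}(0)=0$ and $\mathcal{CST}(h)\le1$. Logarithms are binary, $[D]=\{1,\dots,D\}$, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

**Definition 1 (model)** *A model $X$ of a candidate is a Markov chain $S_0,\dots,S_h$ on standard Borel spaces, with a utility $U\in[0,1]$ determined by $S_h$. The agent sees $S_t$ before deciding at time $t$. We write $\mathcal F_t=\sigma(S_0,\dots,S_t)$ and $\mu_t=\mathbb E[U\mid\mathcal F_t]$. The width of a finite model is its largest number of states at any one time.*

A candidate tree is a finite model whose state is the node reached so far. Its width is at most its number of leaves. Recombining lattices are also finite models. A candidate with continuous events is a model whose state is its history.

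**Definition 2 (rival)** *A rival $R$ is a nonempty finite set of candidate trees with utilities in $[0,1]$, independent of $X$. These trees may share variables with each other. Their highest expected utility at time $t$ is denoted $\nu_t$.*

**Definition 3 (value)** *The value of $X$ against $R$ is*

$$\mathrm{Val}(X,R)=\max_\tau\ \mathbb E\big[\max\{\mu_\tau,\nu_\tau\}-\mathcal{CST}(\tau)\big],$$

*where $\tau$ ranges over the stopping times of an agent that observes both $X$ and $R$.*

This is the optimal global expected gain in TDM.

**Definition 4 (substitute)** *A finite model $X'$ is an $\varepsilon$-substitute for $X$ if, under the given horizon and cost, $|\mathrm{Val}(X',R)-\mathrm{Val}(X,R)|\le\varepsilon$ for every rival $R$.*

Matching the distribution of $U$ is not enough. Suppose a stock is worth 0 or 1 with equal probability, the rival is worth $1/2$, and $\mathcal{CST}(t)=t/10$. The value is $0.65$ if the stock's worth is announced at time 1, and $0.55$ if it is announced at time 2.

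**Definition 5 (required width)** *$\mathcal M(h,\varepsilon)$ is the least integer such that, for every horizon at most $h$ and every cost function, every model has an $\varepsilon$-substitute of at most that width.*

## 3. A Sampling Approach

The upper bound uses conditional sampling (Broadie & Glasserman, 1997; Kearns, Mansour, & Ng, 2002). What needs proof is that one sample can serve all rivals, however large they are.

### 3.1 SAMPLE Procedure

Let $0<\varepsilon\le1/2$. Group the times $t$ by the integer $\lfloor2\,\mathcal{CST}(t)/\varepsilon\rfloor$, and call the last time of each group a *date*. The dates are $t_1<\dots<t_K=h$, where $K\le\min\{h,2/\varepsilon\}+1$.

Let $x$ be a state of $X$ and $y$ a history of a rival, both at date $t_k$. Let $V_k(x,y)\in[-1,1]$ be the optimal gain when stopping is allowed only at dates. Then

$$V_k(x,y)=\max\Big\{\mu(x)-\mathcal{CST}(t_k),\ \ \nu(y)-\mathcal{CST}(t_k),\ \ \mathbb E[V_{k+1}(x',y')\mid x,y]\Big\},\tag{1}$$

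where the last term is absent for $k=K$. Let $\mathcal V_k$ be the class of functions $V_k(\cdot,y)$, over all rivals and histories. Set

$$N=\lceil(14K^2/\varepsilon)^2\rceil,\qquad \delta=7K/\sqrt N.$$

Call states $x_1,\dots,x_N$ at date $t_k$ *representative* of a distribution $P$ if $|\frac1N\sum_jf(x_j)-\mathbb E_Pf|\le\delta$ for every $f\in\mathcal V_k\cup\{\mu\}$.

**Procedure 1 Sample:**

1. Give the root $N$ equally likely children, revealed at $t_1$ and labeled by states representative of the law of $S_{t_1}$.
2. For $k<K$, give each depth-$k$ node with label $x$ a set of $N$ equally likely children, revealed at $t_{k+1}$. Label them by states representative of the law of $S_{t_{k+1}}$ given $S_{t_k}=x$.
3. Give each leaf the utility of its label.

### 3.2 Analysis

For independent uniform signs $\sigma_j$, define

$$\rho(\mathcal V)=\sup_{x_1,\dots,x_N}\mathbb E\sup_{f\in\mathcal V}\frac1N\sum_j\sigma_jf(x_j).$$

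We use two standard facts (Ledoux & Talagrand, 1991). *Contraction* says that composing a class with a 1-Lipschitz function does not increase $\rho$. *Symmetrization* says that, for independent samples $x_j$ from $P$,

$$\mathbb E\sup_f\Big|\frac1N\sum_jf(x_j)-\mathbb E_Pf\Big|\le2\,\mathbb E\sup_f\Big|\frac1N\sum_j\sigma_jf(x_j)\Big|.$$

The suprema below are measurable, because rivals with rational data give a countable, uniformly dense subclass of $\mathcal V_k$.

**Lemma 1** *Every distribution at every date has a representative sample.*

**Proof:** By contraction and the identity $\max\{f,g\}=(f+g+|f-g|)/2$, the class of pairwise maxima from two classes has complexity $\rho$ at most the sum of theirs. Apply this to (1).

The first term of (1) is a single function and contributes 0. The second ranges over constants in $[-1,1]$ and contributes at most $1/\sqrt N$. The third contributes at most $\rho(\mathcal V_{k+1})$. Indeed, averaging over $y'$ takes convex combinations, which does not increase $\rho$. The expectation over each $x'_j$ can then be moved outside the supremum by Jensen's inequality. Hence $\rho(\mathcal V_k)\le K/\sqrt N$.

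Put $Z_f=\frac1N\sum_j\sigma_jf(x_j)$ and fix $f_0\in\mathcal V_k$. Since

$$\sup_f|Z_f|\le\sup_f(Z_f-Z_{f_0})+\sup_f(Z_{f_0}-Z_f)+|Z_{f_0}|,$$

we have $\mathbb E\sup_f|Z_f|\le(2K+1)/\sqrt N$. By symmetrization, the expected largest sampling error over $\mathcal V_k\cup\{\mu\}$ is at most $(4K+3)/\sqrt N\le\delta$. Some sample is no worse than this expectation. □

**Theorem 1** *For $h\ge1$ and $0<\varepsilon\le1/2$, every model has an $\varepsilon$-substitute that is a candidate tree with $(1/\varepsilon)^{O(\min\{h,1/\varepsilon\})}$ nodes.*

**Proof:** For any model, $\max\{\mu_t,\nu_t\}$ is a submartingale. Postponing a stopping time to the end of its group therefore does not lower the expected utility, and it adds at most $\varepsilon/2$ to the cost. So restricting stopping to dates lowers the value by between 0 and $\varepsilon/2$.

Consider a depth-$k$ node of the sampled tree, with label $x$. Its expected utility is within $(K-k)\delta$ of $\mu(x)$. Its restricted value against any $y$ is within $(K-k)\delta$ of $V_k(x,y)$. Both claims follow by backward induction from (1): each level adds a sampling error of at most $\delta$, and maxima and averages do not enlarge errors.

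At the root, the restricted values thus differ by at most $K\delta\le\varepsilon/2$, so the unrestricted values differ by at most $\varepsilon$. The tree has at most $2N^K$ nodes, and $N=O(\varepsilon^{-6})$. □

## 4. A Candidate That Cannot Be Compressed

Our candidate first announces $n$ random messages. Each message has a faint effect on the value of waiting much later. A rival can single out one message and turn this effect into an earlier decision on whether to give up. We will use such rivals to decode all the messages from a single state of any substitute.

### 4.1 The Candidate

Let $\varepsilon$ be small, and let $n$ be an integer with $2\le n\le1/(2\cdot10^5\varepsilon)$. Table 1 lists the parameters. The bound on $n$ says that $\gamma\ge u$.

| Parameter | Description |
|---|---|
| $\kappa=1/20$, $\ \gamma=\kappa/n$ | The cost is $\mathcal{CST}(t)=\gamma t$. |
| $T=2n$, $\ h=3n$ | An intermediate time and the horizon. |
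| $u=10^4\varepsilon$ | The scale of the decisions that test a message. |
| $D=\lfloor\varepsilon^{-1/4}\rfloor$ | The number of values of a message. |
| $L=2\lceil\log(1/\varepsilon)\rceil$ | The number of bits announced at time $T$. |
| $\beta=\varepsilon^{2/3}$ | The bias that a message puts on these bits. |
| $\lambda=\kappa^2/(4L^3)$, $\ \alpha=\beta\lambda/(4L)$ | The effects of a bit and of a message on the gain. |

Table 1: Parameters of the construction.

We have $n\le1/\varepsilon$, $\ \varepsilon^{-2}\le2^L\le4\varepsilon^{-2}$, and $uD/\alpha=O(\varepsilon^{1/12}L^4)$. So there is an absolute constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, the set $[L]$ has at least $nD$ subsets of size at least 3, and

$$\frac{uD}\alpha\le\frac12,\qquad u\le\frac\kappa4,\qquad D2^Le^{-\varepsilon^{-1/3}/2}\le10^{-3},\qquad\frac12\log D-2\ge\frac19\log\frac1\varepsilon.\tag{2}$$

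Choose distinct sets $a(t,i)\subseteq[L]$ of size at least 3, for $t\in[n]$ and $i\in[D]$. For $\omega\in\{0,1\}^L$, write $\omega(a)=\sum_{j\in a}\omega_j$ and $\chi_{t,i}(\omega)=(-1)^{\omega(a(t,i))}$. The candidate tree $X$ has three stages.

1. At each time $t\in[n]$, it announces an independent uniform message $I_t\in[D]$.
2. At time $T$, it announces $\omega\in\{0,1\}^L$ with probability
$$2^{-L}\Big(1+\beta\sum_{t=1}^n\Big(\chi_{t,I_t}(\omega)-\frac1D\sum_{i=1}^D\chi_{t,i}(\omega)\Big)\Big).\tag{3}$$
These numbers sum to 1. If one of them is negative, we call $I=(I_1,\dots,I_n)$ *bad* and draw $\omega$ uniformly instead.
3. At time $h$, it announces $U$. Divide $[\frac12-\frac\kappa2,\frac12+\frac\kappa2]$ into $L$ equal cells with midpoints $x_1<\dots<x_L$, and pick a cell $j$ uniformly. If $\omega_j=0$, then $U=x_j$. Otherwise $U$ is a uniformly chosen endpoint of that cell.

Thus $\mu_t=1/2$ for every $t<h$.

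For fixed $\omega$, the $n$ summands in (3) are independent, have mean zero, and lie in intervals of length 2. By Hoeffding's (1963) inequality, their sum is below $-1/\beta$ with probability at most $e^{-1/(2\beta^2n)}$. Since $\beta^2n\le\varepsilon^{1/3}$, a union bound over $\omega$ and (2) give

$$D\cdot\Pr(I\text{ is bad})\le10^{-3}.\tag{4}$$

### 4.2 The Rivals

For a rival $Q$ that reveals nothing before time $h$, let $\Phi(Q)$ be the optimal gain from time $T$ onward, counting only costs incurred after $T$. It is a function of the candidate's state at time $T$.

**Lemma 2** *For every $a\subseteq[L]$ and $r\in[L]$, there is such a rival $Q(a,r)$, with one timed variable and expected utility $1/2$, for which*

$$\Phi(Q(a,r))=\tfrac12+\lambda(\omega(a)-r)^+.$$

**Proof:** By the definition of $U$,

$$\mathbb E[(U-x_j)^+\mid\omega]=b_j+\frac{\kappa\omega_j}{4L^2},\qquad\text{where } b_j=\frac1L\sum_{j'>j}(x_{j'}-x_j)\in[0,\kappa].$$

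Let the rival's utility $Y$ equal $x_j$ with probability $\kappa/L$ for each $j\in a$. Let it equal 0 with probability $q$, where

$$\frac q2=\kappa-\lambda r-\frac\kappa L\sum_{j\in a}b_j\in\big[\kappa-\tfrac54\kappa^2,\ \kappa\big].$$

The remaining probability is $p\in[1-3\kappa,1]$. Put it on $y^*=\frac12+d/p$, where

$$d=\frac q2+\frac\kappa L\sum_{j\in a}\Big(\frac12-x_j\Big)\in[\kappa/2,\,2\kappa].$$

Then $\mathbb EY=1/2$ and $U\le y^*\le1$. Therefore

$$\mathbb E[\max\{U,Y\}\mid\omega]=\tfrac12+\mathbb E[(U-Y)^+\mid\omega]=\tfrac12+\kappa+\lambda(\omega(a)-r).$$

Waiting from $T$ to $h$ costs $\kappa$, and stopping at $T$ gives $1/2$. Nothing is learned in between. □

Let $g_{t,i}$ be the average of $\Phi(Q(a(t,i),r))-\frac12$ over odd $r\in[L]$. For an integer $0\le k\le L$,

$$\sum_{r\in[L],\ r\text{ odd}}(k-r)^+=\frac{k^2}4-\frac18+\frac{(-1)^k}8.$$

So $g_{t,i}$ equals $\frac\lambda{4L}\chi_{t,i}(\omega)$ plus a polynomial of degree at most 2 in $\omega$. Under the uniform distribution, this polynomial is orthogonal to every character in (3), and distinct characters are orthogonal to each other.

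Let $e_{t,i}\in[0,\lambda L]$ be the mean of $g_{t,i}$ under uniform $\omega$, and define the *reading*

$$Z_{t,i}=\frac1D+\frac{g_{t,i}-e_{t,i}}\alpha.$$

By orthogonality,

$$\mathbb E[Z_{t,i}\mid I]=\begin{cases}\mathbf 1\{I_t=i\}&\text{if $I$ is not bad,}\\ 1/D&\text{if $I$ is bad.}\end{cases}\tag{5}$$

We now combine the rivals $Q(a,r)$ into tests of message $t$.

**Definition 6 (test rival)** *Let $t\in[n]$, $1\le s\le T$, $\ell\in[0,\frac12]$, and $w\in\mathbb R_{\ge0}^D$ with $\sum_iw_i\le\frac12$. The tree $R_t(s,w,\ell)$ behaves as follows.*

- *At time $s$, its utility is fixed at 0 or at 1, with probability $1/4$ each. Otherwise it stays open.*
- *If it is open, then at time $T$ it becomes $Q(a(t,i),r)$ with probability $w_i$, for a uniform odd $r\in[L]$. Its utility is fixed at 0 or at 1 with probability $\ell/2$ each, and at $1/2$ with the remaining probability.*

*If $s=T$, the two draws form one variable.*

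Let $\mathcal R$ consist of the test rivals and the constant 0. Each test rival has expected utility $1/2$ and at most three timed variables on any path.

### 4.3 Analysis

Fix a finite model $X'$ such that

$$|\mathrm{Val}(X',R)-\mathrm{Val}(X,R)|\le\varepsilon\quad\text{for all }R\in\mathcal R.\tag{6}$$

Primes denote quantities computed in $X'$. In particular, $Z'_{t,i}=1/D+(g'_{t,i}-e_{t,i})/\alpha$ is a function of $S'_T$, with the same constants $e_{t,i}$ as before. We know nothing else about the readings, except that $g'_{t,i}\ge0$, because stopping at $T$ secures $1/2$.

We first show that the expected utility in $X'$ hardly moves before time $T$. Write $\Phi'(\frac12)$ for the gain from $T$ onward against the constant rival $1/2$.

**Lemma 3** *The nonnegative variable $\xi=|\mu'_T-\frac12|+\Phi'(\frac12)-\frac12$ satisfies $\mathbb E\xi\le9\varepsilon$.*

**Proof:** Against the constant 0, the value of any model is its expected utility. So $\zeta=\mathbb EU'-\frac12$ satisfies $|\zeta|\le\varepsilon$.

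Next take $R=R_1(T,0,0)$. In $X$ we have $\Phi(\frac12)=\frac12$, because $(U-\frac12)^+\le\kappa/2$ and waiting until $h$ costs $\kappa$. Since $\gamma T=1/10<1/8$, waiting until $T$ is optimal and $\mathrm{Val}(X,R)=\frac58-\gamma T$.

In $X'$, waiting until $T$ and then acting optimally gives

$$\tfrac58-\gamma T+\tfrac14\zeta+\tfrac12\mathbb E[\Phi'(\tfrac12)-\tfrac12].$$

By (6), $\mathbb E[\Phi'(\frac12)-\frac12]\le\frac52\varepsilon$. Finally, $(\mu'_T-\frac12)^+\le\Phi'(\frac12)-\frac12$, so

$$\mathbb E|\mu'_T-\tfrac12|=2\,\mathbb E(\mu'_T-\tfrac12)^+-\zeta\le6\varepsilon.\qquad\square$$

The next lemma recovers expectations at a fixed time from the values of stopping problems.

**Lemma 4** *Let $\eta=0.009$. Fix $t\in[n]$ and $\theta\in\mathbb R^D_{\ge0}$ with mean $\bar\theta=\frac1D\sum_i\theta_i\le1$. Put*

$$G'=\sum_i\theta_iZ'_{t,i},\qquad G'_s=\mathbb E[G'\mid\mathcal F'_s],\qquad G^*_s=\begin{cases}\bar\theta&s<t,\\ \theta_{I_t}&s\ge t.\end{cases}$$

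*Then $|\mathbb EG'-\bar\theta|\le\eta$. Moreover, for all $s\in[n]$ and $k\in[0,1]$,*

$$\big|\mathbb E(k-G'_s)^+-\mathbb E(k-G^*_s)^+\big|\le\eta.\tag{7}$$

**Proof:** Take $w=u\theta/\alpha$, which is admissible by (2). Unprimed symbols denote the corresponding quantities for $X$.

*Step 1: simplifying the stopping problem.* Against $R_t(s,w,\ell)$, end the problem at time $T$ and use the optimal gain from $T$ onward as the terminal payoff. Then replace every $\mu'_j$ with $j\le T$, and also $\Phi'(\frac12)$, by $1/2$. We leave the terms $\Phi'(Q(a,r))$ unchanged. The replacement includes the terminal payoff against the constant 0, which is $\mu'_T$.

The payoff at time $j$ changes by at most $\mathbb E[\xi\mid\mathcal F'_j]$. This process is a martingale in the joint filtration, since the rival is independent. By optional stopping and Lemma 3, the value changes by at most $9\varepsilon$. For $X$, the replacement changes nothing.

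In the simplified problem, stopping before $s$ gives at most $1/2$. From any earlier state, waiting until $s$ gives at least $\frac58-\gamma s>\frac12$. So the agent waits until $s$. If the rival's utility is then fixed, it stops. Otherwise it learns nothing more from the rival before $T$. The simplified value is therefore $\frac58-\gamma s+\frac12W'$, where

$$W'=\max_{s\le\tau\le T}\mathbb E\Big[-\gamma(\tau-s)\mathbf 1\{\tau<T\}+\Big(\frac\ell4+\sum_iw_ig'_{t,i}-\gamma(T-s)\Big)\mathbf 1\{\tau=T\}\Big]$$

and $\tau$ is a stopping time of $X'$. By (6),

$$|W'-W|\le20\varepsilon.\tag{8}$$

*Step 2: the mean.* We have $\sum_iw_ig'_{t,i}=uG'+C$, where

$$C=\sum_iw_ie_{t,i}-u\bar\theta\in[-u,\ \kappa^2/4].$$

The same identity holds for $X$. With $s=T$ and $\ell=0$, inequality (8) gives

$$|\mathbb EG'-\mathbb EG|\le20\varepsilon/u.\tag{9}$$

*Step 3: the option to give up.* For $1\le s\le n+1$ and $k\in[0,1]$, choose $\ell$ so that

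$$\ell/4=\gamma(T-s)-C-uk.$$

Since $\kappa/2\le\gamma(T-s)\le2\kappa$ and $u\le\kappa/4$, we have $\ell\in[0,\frac12]$. The terminal term in $W'$ becomes $u(G'-k)$. Consequently $W'/u=\mathbb EG'-k+A'(s,k)$, where

$$A'(s,k)=\max_{s\le\tau\le T}\mathbb E\Big[\Big(k-G'_\tau-\frac\gamma u(\tau-s)\Big)\mathbf 1\{\tau<T\}\Big].$$

By (8) and (9),

$$|A'(s,k)-A(s,k)|\le40\varepsilon/u.\tag{10}$$

*Step 4: removing later stopping times.* For $s\le n$,

$$\mathbb E(k-G'_s)^+\le A'(s,k)\le\mathbb E(k-G'_s)^++A'(s+1,0).\tag{11}$$

For the first inequality, take $\tau=s$ if $G'_s<k$, and $\tau=T$ otherwise. For the second, fix $\tau$. The event $\{\tau=s\}$ contributes at most $\mathbb E(k-G'_s)^+$. On $\{s<\tau<T\}$, the inequality $k\le1\le\gamma/u$ bounds the payoff by $-G'_\tau-\frac\gamma u(\tau-s-1)$. This event therefore contributes at most $A'(s+1,0)$, as witnessed by the stopping time that equals $\tau$ when $\tau>s$ and $T$ otherwise.

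The same inequalities hold for $X$. There, (5) gives $G_j\ge0$ for all $j<T$. Hence $A(s+1,0)=0$ and $A(s,k)=\mathbb E(k-G_s)^+$. Applying (10) at $(s,k)$ and at $(s+1,0)$ gives

$$\big|\mathbb E(k-G'_s)^+-\mathbb E(k-G_s)^+\big|\le80\varepsilon/u=0.008.$$

Finally, $0\le\theta_i\le D$, so (4) and (5) give $\mathbb E|G_s-G_s^*|\le10^{-3}$. This proves (7). Together with (9), it also proves the claim about the mean. □

We can now decode a message from the state $S'_n$. The decoded message is nearly uniform just before time $t$ and is largely determined at time $t$.

**Lemma 5** *For each $t\in\{2,\dots,n\}$, there is a probability vector $\pi$ on $[D]$, determined by $S'_n$, such that $\pi^{(s)}=\mathbb E[\pi\mid\mathcal F'_s]$ satisfies*

$$\mathbb E\sum_i\Big(\frac1D-\pi_i^{(t-1)}\Big)^+\le6\eta,\qquad\mathbb E\max_i\pi^{(t)}_i\ge1-48\eta.$$

**Proof:** Let $v_i=\mathbb E[Z'_{t,i}\mid\mathcal F'_n]$. By the Markov property, $v$ is a function of $S'_n$. Write $v^{(s)}=\mathbb E[v\mid\mathcal F'_s]$, so that $G'_s=\theta\cdot v^{(s)}$ for $s\le n$. We apply Lemma 4 in four ways.

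First, let $\theta$ be $D$ times the $i$th unit vector, with $k=0$ and $s=n$. This gives $\mathbb Ev_i^-\le\eta/D$, so $\mathbb E\|v^-\|_1\le\eta$.

Second, let $\theta=(1,\dots,1)$, with $k=1$ and $s=n$. This gives $\mathbb E(1-\sum_iv_i)^+\le\eta$ and $|\mathbb E\sum_iv_i-1|\le\eta$. Hence $\mathbb E|\sum_iv_i-1|\le3\eta$.

Define $\pi=v^+/\|v^+\|_1$, taking $\pi$ uniform if $v^+=0$. Then

$$\|\pi-v\|_1\le\Big|\sum_iv_i-1\Big|+2\|v^-\|_1,$$

and therefore

$$\mathbb E\|\pi^{(s)}-v^{(s)}\|_1\le5\eta\quad\text{for all }s\le n.\tag{12}$$

Third, let $\theta$ again be $D$ times the $i$th unit vector, with $k=1$ and $s=t-1$. Here $G_s^*=1$, so $\mathbb E(\frac1D-v_i^{(t-1)})^+\le\eta/D$. Summing over $i$ and using (12) proves the first claim.

Fourth, let $\theta$ be the indicator of $B\subseteq[D]$, with $k=\frac12$ and $s=t$. By (7) and (12),

$$\mathbb E\big(\tfrac12-\pi^{(t)}(B)\big)^+\ge\tfrac12\big(1-|B|/D\big)-6\eta.$$

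Average this over a uniformly random $B$. The right side becomes $\frac14-6\eta$. For a fixed probability vector $p$, we have $\frac12-p(B)=\frac12\sum_i\sigma_ip_i$ with independent uniform signs $\sigma_i$. By symmetry and the Cauchy–Schwarz inequality, its positive part has mean at most $\frac14\|p\|_2$. Thus $\mathbb E\|\pi^{(t)}\|_2\ge1-24\eta$. Since $\max_ip_i\ge\|p\|_2^2$, Jensen's inequality gives the second claim. □

Let $H$ denote Shannon entropy. We use Fano's inequality in the following form (Cover & Thomas, 2006): if a $D$-valued variable can be guessed from an observation with error probability at most $p$, then its conditional entropy is at most $1+p\log D$.

**Theorem 2** *Let $\varepsilon\le\varepsilon_0$ and $2\le n\le1/(2\cdot10^5\varepsilon)$. Let $X$ be the candidate tree of Section 4.1, with horizon $3n$ and $\mathcal{CST}(t)=t/(20n)$. Every finite model $X'$ that satisfies (6) has*

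$$H(S'_n\mid S'_0)\ge\frac{n-1}9\log\frac1\varepsilon.$$

*In particular, every $\varepsilon$-substitute for $X$ has width at least $(1/\varepsilon)^{(n-1)/9}$.*

**Proof:** Fix $t\in\{2,\dots,n\}$. Using fresh randomness, draw $J\in[D]$ from the vector $\pi$ of Lemma 5. Given $\mathcal F'_s$, the law of $J$ is $\pi^{(s)}$.

A distribution on $[D]$ at total variation distance $d$ from uniform has entropy at least $(1-d)\log D-1$. To see this, couple it with a uniform variable so that they disagree with probability $d$, and apply Fano's inequality. The first claim of Lemma 5 therefore gives

$$H(J\mid\mathcal F'_{t-1})\ge(1-6\eta)\log D-1.$$

The second claim and Fano's inequality give

$$H(J\mid\mathcal F'_t)\le48\eta\log D+1.$$

The variable $J$ depends on the history only through $S'_n$. By the data processing inequality and $54\eta<\frac12$,

$$H(S'_n\mid\mathcal F'_{t-1})-H(S'_n\mid\mathcal F'_t)\ \ge\ H(J\mid\mathcal F'_{t-1})-H(J\mid\mathcal F'_t)\ \ge\ \tfrac12\log D-2.$$

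Sum over $t=2,\dots,n$. The left side telescopes to $H(S'_n\mid\mathcal F'_1)\le H(S'_n\mid S'_0)$, and (2) completes the proof. □

## 5. Evaluation

We now compare the two bounds and derive their consequences for decisions.

**Theorem 3** *For all sufficiently small $\varepsilon$ and all $h\ge6$,*

$$\log\mathcal M(h,\varepsilon)=\Theta\big(\min\{h,1/\varepsilon\}\cdot\log(1/\varepsilon)\big),$$

*with absolute implied constants.*

**Proof:** The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with $n=\min\{\lfloor h/3\rfloor,\lfloor1/(2\cdot10^5\varepsilon)\rfloor\}$. □

| Horizon | Nodes sufficient for a tree | States necessary for any finite model |
|---|---|---|
| $6\le h\le1/\varepsilon$ | $(1/\varepsilon)^{O(h)}$ | $(1/\varepsilon)^{\Omega(h)}$ |
| Unrestricted | $(1/\varepsilon)^{O(1/\varepsilon)}$ | $(1/\varepsilon)^{\Omega(1/\varepsilon)}$ |

Table 2: Worst-case size of an $\varepsilon$-substitute, for small $\varepsilon$.

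Inverting the last row shows that the best worst-case error with $M$ states is $\Theta(\log\log M/\log M)$. Allowing branches to merge can improve only the constant in the exponent.

The lower bound also covers randomized constructions, even those that need only be accurate on average.

**Corollary 1** *In the setting of Theorem 2, let $X'$ be drawn from a finite collection of finite models, independently of the rival. If $|\mathbb E\,\mathrm{Val}(X',R)-\mathrm{Val}(X,R)|\le\varepsilon$ for each $R\in\mathcal R$, then*

$$\mathbb E\log\mathrm{width}(X')\ge\frac{n-1}9\log\frac1\varepsilon.$$

**Proof:** Form a single model in which every state, including the initial one, records the draw. Its value is $\mathbb E\,\mathrm{Val}(X',R)$, and its entropy $H(S'_n\mid S'_0)$ is at most $\mathbb E\log\mathrm{width}(X')$. Apply Theorem 2. □

A small model also gives wrong advice. Add one step before time 0. At this step the agent either stops and takes the best prior expected utility, or pays $c_0$ and enters the original problem. After shifting time by one, this is again a TDM instance.

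**Corollary 2** *In the setting of Theorem 2, let $X'$ have width less than $(1/\varepsilon)^{(n-1)/9}$. There are a rival consisting of one tree and a cost $c_0\in[0,0.6]$ such that an optimal first action according to $X'$ loses at least $\varepsilon/3$ in expected gain under $X$.*

**Proof:** Suppose not. For a single tree $R$ with expected utility $1/2$, put

$$\Delta=\mathrm{Val}(X,R)-\tfrac12\in[0,\tfrac12],\qquad\Delta'=\mathrm{Val}(X',R)-\max\{\mathbb EU',\tfrac12\}\ge0.$$

Waiting is optimal in $X$ exactly when $c_0\le\Delta$, and in $X'$ exactly when $c_0\le\Delta'$. Taking $c_0=\Delta+\varepsilon/3$, and also $c_0=\Delta-\varepsilon/3$ when this is nonnegative, shows that $|\Delta'-\Delta|\le\varepsilon/3$.

Let $R$ be a fair coin with utilities 0 and 1, revealed at time 0. Then $\Delta=\frac14$ and $\Delta'=\frac14-\frac12|\mathbb EU'-\frac12|$. So $|\mathbb EU'-\frac12|\le2\varepsilon/3$. It follows that (6) holds for the constant 0 and for every test rival, contradicting Theorem 2. □

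These results have two limits. First, they concern a model that is prepared before the rivals are known. They do not bound the running time of every algorithm for a given TDM instance. Second, they are asymptotic: the constants are not optimized, and $\varepsilon_0$ is extremely small.

## 6. Related Work

Our question connects TDM with the construction of scenario trees and with the complexity of optimal stopping.

### 6.1 Scenario Trees

Shapiro (2006) gives sample sizes that suffice for conditional sampling in multistage stochastic programs. The resulting trees are exponential in the number of stages. Reaiche (2016) proves a comparable lower bound for that method, which is the closest earlier lower bound we know. It concerns trees obtained by sampling. Theorem 2 applies to every finite Markov model, however it was obtained, and already to decisions of whether to stop or wait.

Pflug and Pichler (2012) measure the accuracy of a tree by the nested distance, which controls the values of a broad class of multistage problems. Their recent work bounds the sizes of quantized and sampled trees that achieve a given nested distance (Pflug & Pichler, 2026). Closeness in a distance between processes is a sufficient condition for accurate values. Our lower bound assumes only accurate values.

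Smaller models can be sought by using more information. Cosentino, Oberhauser, and Abate (2021) construct recombining approximations of stochastic differential equations. Bruneel, Schuurmans, and Patrinos (2026) tailor the tree to a given optimization problem. Our result shows that, in TDM, some such restriction on the process or the problem is needed to improve on Table 2.

### 6.2 Optimal Stopping and Planning

The sampled tree of Section 3 is due to Broadie and Glasserman (1997) for stopping problems and to Kearns et al. (2002) for Markov decision processes. Our analysis applies standard Rademacher estimates to make it uniform over rivals. Kearns et al. also give a lower bound, but on simulator calls in general planning rather than on the size of a model.

Goldberg and Chen (2018) approximate bounded stopping problems to any fixed accuracy in time polynomial in the horizon, using a simulator. They solve one given problem and do not produce a reusable model, so their result is consistent with ours.

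Two ideas in Section 4 have familiar precedents. Recovering a distribution from expected positive parts is the method of Breeden and Litzenberger (1978) for option prices. Accumulating entropy through Fano's inequality follows lower bounds for random access codes (Nayak, 1999). In our setting no encoding of the messages is given, and Lemmas 4 and 5 have to extract one from optimal gains.

## 7. Summary and Future Work

We determined, up to a constant factor in the exponent, the worst-case size of a candidate's description that remains accurate against all independent rivals. For bounded utilities and costs, small $\varepsilon$, and horizons up to $h\ge6$, it is $(1/\varepsilon)^{\Theta(\min\{h,1/\varepsilon\})}$. Sampled trees attain this size, and no finite Markov representation does essentially better.

Two questions remain. The first is the constant in the exponent, in particular for short horizons. The second is which natural restrictions on a candidate permit substitutes of size polynomial in $1/\varepsilon$ for every horizon.
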